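\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_1}

\title{A Short Proof of Uniform-in-Time Wasserstein Stability\\
for (Noisy) Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stability bound explains the generalization of a long training run only if it
stays bounded as the run gets longer. Zhu, G\"urb\"uzbalaban, Raj and
\c{S}im\c{s}ekli proved such a bound for stochastic gradient descent (SGD) with a
dissipative non-convex loss and additive noise of finite variance. Their proof
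combines a quantitative Harris theorem with a perturbation theorem for Markov
chains. We give a short proof that invokes neither, under the same hypotheses
and with the same explicit constants. The difference of two laws has mass zero,
so its evolution is unchanged if one fixed function is subtracted from the
transition density at every state. We allow the resulting kernel to be negative
and control it by a single pointwise inequality. What remains is two
second-moment estimates and a geometric sum. We also recover their strongly
convex bound, and observe that the noisy algorithm is stable for the training
loss itself, with no Lipschitz surrogate.
\end{abstract}

\noindent\textbf{Keywords:} algorithmic stability, noisy stochastic gradient
descent, signed kernels.

\section{Introduction}

A central question about stochastic gradient descent (SGD) is how well its output
performs on unseen data. Given a loss $f:\R^d\times\mathcal X\to\R$ and a sample
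$X_n=(x_1,\dots,x_n)$ drawn i.i.d.\ from a distribution $\mathcal D$, one wants a
small population risk $F(u)=\E_{x\sim\mathcal D}f(u,x)$, but can only optimize the
empirical risk $\hat F(u,X_n)=\frac1n\sum_i f(u,x_i)$. Noisy SGD does so through
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta\, g_{\Omega_{k+1}}(\theta_k)+\eta\,\xi_{k+1},
\qquad
g_\Omega(u):=\frac1b\sum_{i\in\Omega}\nabla f(u,x_i).
\end{equation}
Here $\eta>0$ is the step-size, the $\Omega_k$ are uniformly random $b$-element
subsets of $\{1,\dots,n\}$, and the $\xi_k$ are identically distributed centered
vectors with $\sigma^2:=\E\|\xi_1\|^2<\infty$. All these variables are
independent. Plain SGD is the case $\xi_k=0$.

Algorithmic stability \citep{BE02} bounds the gap between the two risks by the
sensitivity of the output to one data point. Let $\hat X_n$ differ from $X_n$ in
at most one entry, and define $\hat g_\Omega$ and $\hat\theta_k$ by
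\eqref{eq:sgd} with $\hat X_n$ in place of $X_n$. Both runs start from a fixed
point $\theta_0=\hat\theta_0=\theta$. The task is to compare the law $\nu_k$ of
$\theta_k$ with the law $\hat\nu_k$ of $\hat\theta_k$.

For a constant step-size, the bounds of \citet{HRS16} are uniform in $k$ under
strong convexity and grow with $k$ otherwise. \citet{FR21} obtained time-uniform
bounds for dissipative losses with Gaussian noise, and \citet{FF23} gave
information-theoretic bounds in that setting. The main theorem of
\citet[Section~3.3]{ZGRS23} admits any centered noise with finite variance and a
positive continuous density, and gives $\W(\nu_k,\hat\nu_k)=O(b/n)$ uniformly
in $k$.

The proof of that theorem imports a contraction estimate from the Harris theorem
of \citet{HM11}, and then adapts the perturbation theorem of \citet{RS18} so that
it accepts this estimate. Each part has an alternative in the literature:
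\citet{CM23} prove Harris' theorem directly on signed measures, and \citet{JM17}
derive perturbation bounds from a one-step contraction by the triangle
inequality. On each of these routes the contraction is still a separate theorem,
with a preparatory lemma and separate estimates in two regimes.

We show that a much shorter argument suffices. Our contributions are the
following.
\begin{itemize}
\item We prove the theorem of \citet{ZGRS23} for its whole range of parameters
and with its exact constants (Theorem~\ref{thm:main}). If $p(u,v)$ is the
transition density and $p(u,\cdot)\ge q\ge0$ on a sublevel set $\{V\le R\}$ of a
function $V\ge0$, then
\begin{equation}\label{eq:pointwise}
|p(u,v)-q(v)|\;\le\; p(u,v)-q(v)+\frac{2V(u)}{R}\,q(v)
\qquad\text{for all }u,v.
\end{equation}
One integration of this inequality takes the place of Harris' theorem. The only
outside result we use is the dual formula for $\W$.
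\item We recover the strongly convex bound of the same paper
(Theorem~\ref{thm:convex}). We also note that in the noisy case the rate $b/n$
holds for the loss $f$ itself (Corollary~\ref{cor:loss}).
\end{itemize}
Our aim is a simpler proof, and we do not improve the constants, which can be
very large in high dimension or for small step-sizes. We do not revisit the
quadratic example of \citet{ZGRS23} or their two bounds without geometric
ergodicity. The main theorem is deduced from three lemmas in
Section~\ref{sec:main}, and the remaining proofs are in the Appendix.

\section{Technical Background}

\subsection{Wasserstein distance and stability}

\textbf{Wasserstein distance.}
For laws $\nu,\hat\nu$ on $\R^d$ with finite first moments, $\W(\nu,\hat\nu)$ is
the infimum of $\E\|Y-\hat Y\|$ over all pairs with $Y\sim\nu$ and
$\hat Y\sim\hat\nu$. By Kantorovich--Rubinstein duality \citep{V09},
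\begin{equation}\label{eq:dual}
\W(\nu,\hat\nu)=\sup\Big\{\int h\,d(\nu-\hat\nu):\ h\text{ is $1$-Lipschitz}\Big\}.
\end{equation}

\noindent\textbf{Uniform stability.}
The $k$-th iterate is $\varepsilon$-uniformly stable for a loss $\ell$ if
$|\E\ell(\theta_k,x)-\E\ell(\hat\theta_k,x)|\le\varepsilon$ for all
$x\in\mathcal X$ and all pairs $X_n,\hat X_n$ as above. The expected difference
between the empirical and population risks of $\theta_k$ for $\ell$, when these
are integrable, is then at most $\varepsilon$ in absolute value
\citep[Theorem~2.2]{HRS16}. If $\ell(\cdot,x)$ is $\mathcal L$-Lipschitz for
every $x$, one can take
$\varepsilon=\mathcal L\sup_{X_n,\hat X_n}\W(\nu_k,\hat\nu_k)$.

\subsection{Kernels and signed measures}

Let $P$ and $\hat P$ be the transition kernels of the two runs. We write
$Ph(u)=\int h(v)P(u,dv)$ for a function $h$, and $\mu P=\int P(u,\cdot)\,\mu(du)$
for a finite signed measure $\mu$. Thus $\nu_{k+1}=\nu_kP$ and
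$\hat\nu_{k+1}=\hat\nu_k\hat P$. For a weight $w\ge1$ we set
$\|\mu\|_w:=\int w\,d|\mu|$.

\section{Wasserstein Stability of SGD via a Signed Kernel}\label{sec:main}

Throughout, $f(\cdot,x)$ is differentiable for each $x$, and the following three
conditions from \citet{ZGRS23} are in force.

\begin{assumption}\label{as:smooth}
For some $K_1,K_2>0$, all $u,v\in\R^d$ and all $x,x'\in\mathcal X$,
\[
\|\nabla f(u,x)-\nabla f(v,x')\|\le K_1\|u-v\|+K_2\|x-x'\|(\|u\|+\|v\|+1).
\]
\end{assumption}

\begin{assumption}\label{as:diss}
For some $m>0$ and $K\ge0$, all $u,v\in\R^d$ and all $x\in\mathcal X$,
\[
\langle\nabla f(u,x)-\nabla f(v,x),u-v\rangle\ge m\|u-v\|^2-K.
\]
\end{assumption}

\begin{assumption}\label{as:step}
We have $\|x\|\le D$ and $\|\nabla f(0,x)\|\le E$ for all $x\in\mathcal X$, and
$\eta<\min\{1/m,\ m/A\}$, where $A:=K_1^2+64D^2K_2^2$.
\end{assumption}

Let $\theta_*$ and $\hat\theta_*$ be minimizers of $\hat F(\cdot,X_n)$ and
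$\hat F(\cdot,\hat X_n)$, and put $V(u):=1+\|u-\theta_*\|^2$ and
$\hat V(u):=1+\|u-\hat\theta_*\|^2$. The bounds involve the constants
\begin{gather*}
\mathcal K(t):=2m-\eta K_1^2-56\eta D^2K_2^2+64\eta D^2K_2^2t^2+2K+\eta\sigma^2,
\qquad K_0:=\mathcal K(\|\theta_*\|),\\
r:=\frac{E+\sqrt{E^2+4mK}}{2m},\qquad
\kappa:=\max\Big\{1+2\|\theta\|^2+2r^2,\ \frac{\mathcal K(r)}{m}\Big\}.
\end{gather*}
Note that $K_0>m$, because $\eta A<m$. Our first lemma is the usual second-moment
estimate. It appears in \citet{ZGRS23}, and we prove it again in the Appendix.

\begin{lemma}\label{lem:moment}
The minimizers exist and have norm at most $r$. Moreover,
\begin{equation}\label{eq:drift}
PV\le(1-m\eta)V+\eta K_0,
\end{equation}
and both $\E V(\theta_k)$ and $\E\hat V(\hat\theta_k)$ are at most $\kappa$ for
every $k$.
\end{lemma}

\subsection{Warm up: strongly convex case}

When $K=0$, every gradient step is a contraction. The argument of \citet{HRS16},
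combined with Lemma~\ref{lem:moment}, then gives the bound of
\citet[Section~3.2]{ZGRS23} directly.

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{as:smooth}--\ref{as:step} hold with $K=0$, and let
$\xi_k=0$. Then, for all $k\ge0$,
\[
\W(\nu_k,\hat\nu_k)\le
\frac{8DK_2\big(1-(1-m\eta/2)^k\big)}{nm}\Big(\frac{2E}{m}+1\Big)\kappa .
\]
\end{theorem}

The proof is a scalar recursion: each step shrinks $\E\|\theta_k-\hat\theta_k\|$
by a fixed factor, and the changed data point adds $O(1/n)$. Without convexity
we will obtain a recursion of the same form for $\|\nu_k-\hat\nu_k\|_w$.

\subsection{Non-convex case with additive noise}

We now allow any $K\ge0$, and require the following of the noise.

\begin{assumption}\label{as:noise}
The vector $\xi_1$ has a continuous and everywhere positive density $p_\xi$.
\end{assumption}

The kernel $P$ then has the density
\begin{equation}\label{eq:density}
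p(u,v)=\eta^{-d}\,\E\, p_\xi\big((v-u)/\eta+g_{\Omega_1}(u)\big).
\end{equation}
As in \citet{ZGRS23}, let $\hat\eta\in(0,1)$, $M>0$ and $R>2K_0/m$ be any numbers
such that
\begin{equation}\label{eq:minor}
\int_{\|v-\theta_*\|\le M}p(\theta_*,v)\,dv\ge\sqrt{\hat\eta},
\qquad
\inf_{V(u)\le R,\ \|v-\theta_*\|\le M}\frac{p(u,v)}{p(\theta_*,v)}\ge\sqrt{\hat\eta}.
\end{equation}
Such numbers always exist (Appendix~\ref{app:loss}). Take any
$\eta_0\in(0,\hat\eta)$ and $\gamma_0\in(1-m\eta+2\eta K_0/R,\,1)$, and set
\begin{equation}\label{eq:param}
\psi:=\frac{\eta_0}{\eta K_0},\qquad
\bar\eta:=\max\Big\{1-(\hat\eta-\eta_0),\ \frac{2+R\psi\gamma_0}{2+R\psi}\Big\}<1,
\qquad w:=1+\psi V.
\end{equation}

The next lemma is the key step, and it is the integrated form of
\eqref{eq:pointwise}. It involves only one starting point $u$, and the same $q$
serves for all of them.

\begin{lemma}\label{lem:key}
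There is an integrable function $q\ge0$ such that
\[
\int w(v)\,|p(u,v)-q(v)|\,dv\le\bar\eta\,w(u)\qquad\text{for every }u\in\R^d.
\]
\end{lemma}

The last lemma measures the effect of the changed data point on one step.

\begin{lemma}\label{lem:step}
For every $k$ we have $\|\hat\nu_kP-\hat\nu_k\hat P\|_w\le 2bC_1/n$, where
$C_1:=G\kappa$ and
\begin{multline*}
G:=\max\Big\{\psi(4+8\eta^2K_1^2),\\
1+\psi\big(1+\eta^2\sigma^2+16(1+2\eta^2K_1^2)r^2+8\eta^2(E^2+K_1^2r^2)\big)\Big\}.
\end{multline*}
\end{lemma}

We can now prove the main theorem. Its second inequality is the result of
\citet{ZGRS23}, and $C_1$ is the constant in the complete statement in their
appendix.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold, and choose the parameters
as in \eqref{eq:minor} and \eqref{eq:param}. Then, for all $k\ge0$,
\[
\|\nu_k-\hat\nu_k\|_w\le\frac{C_1(1-\bar\eta^k)}{1-\bar\eta}\cdot\frac{2b}{n},
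\qquad
\W(\nu_k,\hat\nu_k)\le
\frac{C_1(1-\bar\eta^k)}{2\sqrt{\psi(1+\psi)}\,(1-\bar\eta)}\cdot\frac{2b}{n}.
\]
\end{theorem}

\begin{proof}
The measure $\mu_k:=\nu_k-\hat\nu_k$ has total mass zero, so $\mu_kP$ has the
density
\[
v\longmapsto\int p(u,v)\,\mu_k(du)=\int\big(p(u,v)-q(v)\big)\,\mu_k(du).
\]
Tonelli's theorem and Lemma~\ref{lem:key} give
$\|\mu_kP\|_w\le\bar\eta\|\mu_k\|_w$. Since
$\mu_{k+1}=\mu_kP+(\hat\nu_kP-\hat\nu_k\hat P)$, Lemma~\ref{lem:step} yields
\[
\|\mu_{k+1}\|_w\le\bar\eta\,\|\mu_k\|_w+2bC_1/n .
\]
As $\mu_0=0$, the first bound follows. If $h$ is $1$-Lipschitz, then by the
arithmetic--geometric mean inequality
\[
|h(v)-h(\theta_*)|\le\|v-\theta_*\|
\le\frac{1+\psi+\psi\|v-\theta_*\|^2}{2\sqrt{\psi(1+\psi)}}
=\frac{w(v)}{2\sqrt{\psi(1+\psi)}}.
\]
Integrating $h-h(\theta_*)$ against $\mu_k$ and using \eqref{eq:dual} gives the
second bound.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
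The weight $w$, the rate $\bar\eta$ and the inequality
$\|\mu P\|_w\le\bar\eta\|\mu\|_w$ for measures of mass zero are due to
\citet[Theorem~1.3]{HM11}. They first identify $\|\cdot\|_w$ with the dual of a
Lipschitz seminorm for an auxiliary metric. They then estimate pairs of starting
points $u,u'$, separately for large and small $V(u)+V(u')$.

The closest argument to ours is that of \citet[Section~3]{CM23}, who also work
with measures of mass zero. They first derive a local coupling condition by
locating the positive and negative parts of $\mu$. They then distinguish large
and small values of $\int V\,d|\mu|/\int d|\mu|$, and arrive at different
constants. Their second proof merges the two cases into a linear inequality
between norms, of which \eqref{eq:pointwise} is a pointwise analogue.

Lemma~\ref{lem:key} needs no auxiliary metric, no pair of points and no
decomposition of $\mu$. Its left side is bounded by an affine function of $V(u)$,
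and the two entries of the maximum in \eqref{eq:param} correspond to the two
coefficients of that function.
\end{remark}

\begin{remark}[Origin of the other ingredients]
Removing a common component from a kernel is Doeblin's idea. In its local form
\citep{N84,K96} the component is removed only where the remainder is nonnegative.
Rank-one corrections are also familiar from ergodicity coefficients of matrices
\citep{IS11}. The step we have not seen elsewhere is to subtract the local
minorant at every state and to pay for the negative part through
\eqref{eq:pointwise}. The recursion for $\|\mu_k\|_w$ is of the kind used by
\citet[Corollary~1.6]{JM17}; see also \citet{RS18}. Lemma~\ref{lem:step} and the
passage from $\|\cdot\|_w$ to $\W$ condense computations of \citet{ZGRS23}.
\end{remark}

\section{Stability of Noisy SGD without Surrogate Losses}

A dissipative loss is not Lipschitz, so a bound on $\W$ gives stability only for
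a surrogate loss. \citet{ZGRS23} name this as the main limitation of their
approach. In the noisy case it is enough to keep the first inequality of
Theorem~\ref{thm:main}, which controls every test function of quadratic growth.

\begin{corollary}\label{cor:loss}
Under Assumptions~\ref{as:smooth}--\ref{as:noise} there is a constant $C$,
independent of $k$, $n$, $b$ and the two data sets, such that
\[
\W(\nu_k,\hat\nu_k)\le\frac{Cb}{n}
\qquad\text{and}\qquad
\sup_{x\in\mathcal X}\big|\E f(\theta_k,x)-\E f(\hat\theta_k,x)\big|\le\frac{Cb}{n}.
\]
\end{corollary}

In particular, if $f(0,\cdot)$ is $\mathcal D$-integrable, then
$\big|\E[\hat F(\theta_k,X_n)-F(\theta_k)]\big|\le Cb/n$ for every $k$.

\section{Conclusion}

We proved the time-uniform stability theorem of \citet{ZGRS23}, with its original
constants, from one pointwise inequality and two second-moment estimates. The
proof of Lemma~\ref{lem:key} uses nothing about SGD beyond \eqref{eq:drift} and
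\eqref{eq:minor}, so it applies to any noisy optimizer that satisfies them. The
bound still depends on the one-step overlap $\hat\eta$, and a better dependence
on the dimension or the step-size would require further ideas.

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

The Appendix has three parts.
\begin{itemize}
\item Section~\ref{app:main} proves the three lemmas, which completes the proof
of Theorem~\ref{thm:main}.
\item Section~\ref{app:convex} treats the strongly convex case.
\item Section~\ref{app:loss} chooses the parameters uniformly in the data and
proves Corollary~\ref{cor:loss}.
\end{itemize}

\section{Proofs of the Lemmas: Non-Convex Case}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:moment}}

\begin{proof}
Write $\bar g:=\nabla\hat F(\cdot,X_n)=\E g_{\Omega_1}$. For $\|u\|>r$ we have
$\langle\bar g(u),u\rangle\ge m\|u\|^2-E\|u\|-K>0$. Hence the empirical risk
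increases strictly along rays outside the ball of radius $r$, so its minimizers
exist and lie in that ball.

Put $z=u-\theta_*$. Since $\bar g(\theta_*)=0$, we have
$\langle\bar g(u),z\rangle\ge m\|z\|^2-K$ and $\|\bar g(u)\|\le K_1\|z\|$. Both
$g_\Omega(u)$ and $\bar g(u)$ are averages of gradients at $u$, so
$\|g_\Omega(u)-\bar g(u)\|\le2DK_2(2\|u\|+1)$. Splitting into mean and variance,
and using $(2\|u\|+1)^2\le16\|z\|^2+16\|\theta_*\|^2+2$, we get
\[
\E\|g_{\Omega_1}(u)\|^2\le A\|z\|^2+64D^2K_2^2\|\theta_*\|^2+8D^2K_2^2 .
\]
Expanding the square and substituting $\|z\|^2=V(u)-1$ now gives
\begin{align*}
PV(u)&=V(u)-2\eta\langle\bar g(u),z\rangle+\eta^2\E\|g_{\Omega_1}(u)\|^2+\eta^2\sigma^2\\
&\le(1-2m\eta+\eta^2A)V(u)+\eta K_0 .
\end{align*}
This implies \eqref{eq:drift}, because $\eta A<m$. Finally, $V(\theta)\le\kappa$,
$K_0\le m\kappa$ and $m\eta<1$, so $\E V(\theta_k)\le\kappa$ by induction. The
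same argument applies to $\hat X_n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Let $q_0(v):=\sqrt{\hat\eta}\,p(\theta_*,v)\,\mathbf 1\{\|v-\theta_*\|\le M\}$.
By \eqref{eq:minor}, $p(u,\cdot)\ge q_0$ whenever $V(u)\le R$, and
$\hat\eta\le\int wq_0<\infty$. By \eqref{eq:param}, the number
$s:=\eta_0+1-\bar\eta$ lies in $(0,\hat\eta]$. Hence $q:=s\,q_0/\int wq_0$
satisfies $0\le q\le q_0$ and $\int wq=s$.

If $V(u)\le R$, then $|p(u,v)-q(v)|=p(u,v)-q(v)$. Otherwise the right side of
\eqref{eq:pointwise} is at least $p(u,v)+q(v)$. So \eqref{eq:pointwise} holds.
Multiply it by $w(v)$, integrate, and use \eqref{eq:drift} with
$\psi\eta K_0=\eta_0$:
\[
\int w(v)\,|p(u,v)-q(v)|\,dv
\le(1+\eta_0-s)+\Big(1-m\eta+\frac{2s}{R\psi}\Big)\psi V(u).
\]
The first bracket equals $\bar\eta$. The second equals
\[
1-m\eta+\frac{2\eta K_0}{R}+\frac{2(1-\bar\eta)}{R\psi}
\;\le\;\gamma_0+\frac{2(1-\bar\eta)}{R\psi}\;\le\;\bar\eta,
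\]
where the last step rearranges $2+R\psi\gamma_0\le\bar\eta(2+R\psi)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
The measures $\hat\nu_kP$ and $\hat\nu_k\hat P$ are averages over $\Omega$ of the
law of $Y=\hat\theta_k-\eta g(\hat\theta_k)+\eta\xi_{k+1}$, with $g=g_\Omega$ and
$g=\hat g_\Omega$ respectively. In their difference, the minibatches that miss
the changed index cancel, and the others have total probability $b/n$. It
therefore suffices to show that $\E w(Y)\le C_1$ for each such $g$.

Put $t=\|\hat\theta_k-\hat\theta_*\|$. Then $\|\hat\theta_k-\theta_*\|\le t+2r$
and $\|g(\hat\theta_k)\|\le K_1t+E+K_1r$, so
\[
\|\hat\theta_k-\theta_*-\eta g(\hat\theta_k)\|^2
\le(4+4\eta^2K_1^2)t^2+16r^2+8\eta^2(E^2+K_1^2r^2).
\]
The independent centered noise adds $\eta^2\sigma^2$ to the mean square. By the
definition of $G$ and Lemma~\ref{lem:moment},
$\E w(Y)\le G\,\E(1+t^2)\le G\kappa$.
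\end{proof}

\section{Proof of Theorem~\ref{thm:convex}: Strongly Convex Case}\label{app:convex}

\begin{proof}
Use the same minibatches in both runs. Each map $u\mapsto u-\eta g_\Omega(u)$ is
Lipschitz with constant
$(1-2m\eta+\eta^2K_1^2)^{1/2}\le(1-m\eta)^{1/2}\le1-m\eta/2$. The gradients
$g_\Omega$ and $\hat g_\Omega$ agree unless $\Omega$ contains the changed index.
This has probability $b/n$, and in that case
\[
\|g_\Omega(u)-\hat g_\Omega(u)\|\le\frac{2DK_2}{b}(2\|u\|+1)
\le\frac{4DK_2}{b}(2r+1)\hat V(u),
\]
since $2\|u\|+1\le\hat V(u)+2r+1$. By Lemma~\ref{lem:moment},
\[
\E\|\theta_{k+1}-\hat\theta_{k+1}\|
\le\Big(1-\frac{m\eta}{2}\Big)\E\|\theta_k-\hat\theta_k\|
+\frac{4\eta DK_2}{n}(2r+1)\kappa .
\]
Summing the geometric series gives the claim, because $r=E/m$ when $K=0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:loss}: The Original Loss}\label{app:loss}

\begin{proof}
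Take $M=1$, $R=4\mathcal K(r)/m$ and $\gamma_0=1-m\eta/4$. Let $c_->0$ and $c_+$
be the minimum and maximum of $\eta^{-d}p_\xi$ on the closed ball about the
origin of radius $(1+\sqrt R)/\eta+E+K_1(r+\sqrt R)$. By \eqref{eq:density},
$c_-\le p(u,v)\le c_+$ whenever $V(u)\le R$ and $\|v-\theta_*\|\le1$. Thus
\eqref{eq:minor} holds with
$\sqrt{\hat\eta}=\min\{1/2,\ c_-/c_+,\ c_-\omega_d\}$, where $\omega_d$ is the
volume of the unit ball. Take $\eta_0=\hat\eta/2$.

None of these choices depends on $n$, $b$ or the data. Since
$m<K_0\le\mathcal K(r)$, they are admissible, and $\psi$ stays in a fixed compact
subinterval of $(0,\infty)$. Hence $C_1$, $1/\psi$ and $1/(1-\bar\eta)$ are
uniformly bounded, and Theorem~\ref{thm:main} gives the first claim.

For the second claim, Assumption~\ref{as:smooth} and
$\|\nabla f(\theta_*,x)\|\le E+K_1r$ give
\[
|f(v,x)-f(\theta_*,x)|\le(E+K_1r)\|v-\theta_*\|+\frac{K_1}{2}\|v-\theta_*\|^2
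\le\frac{E+K_1r+K_1}{2\psi}\,w(v).
\]
Integrate $f(\cdot,x)-f(\theta_*,x)$ against $\nu_k-\hat\nu_k$ and apply the
first bound of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
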